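# Random Staircase Feedback Functions and Exact Linear Extrapolation in Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the method of feedback functions, linear extrapolation leaves the saddle trajectory. We ask whether a feedback function can make it exact while keeping the number of extrapolations small. Smooth strictly increasing functions cannot, but randomly shifted geometric staircases can. For a linear or convex quadratic program, or a monotone linear complementarity problem, the trajectory is then almost surely a polygonal line. It starts at a known point, and each segment costs at most one complementary pivot.

If there are $N$ primal and dual variables and a solution in the unit cube, the expected number of breakpoints per halving of the parameter is at most $8N^{3/2}$. The exponent $3/2$ is exact in the class of monotone linear complementarity problems. Any such problem with integer data of bit size $\mathcal L$ is solved, or shown to be unsolvable, in an expected $O(N^{3/2}\mathcal L)$ pivots in real arithmetic. The expectation is taken over the feedback functions only.

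**Keywords:** feedback functions, saddle trajectory, sequential linear extrapolation, complementary pivoting, randomized algorithm.

## 1. Introduction

We consider the problem

$$F(x)\to\max,\qquad f_i(x)\le0\quad(i=1,\dots,m),\qquad x\in\mathbb R^n_+, \tag{1.1}$$

where $F$ is concave, the $f_i$ are convex, and all are of class $C^2$. Put

$$L=F-\sum_i\lambda_if_i,\qquad N=n+m,\qquad z=(x,\lambda),\qquad w(z)=(-\nabla_xL,\ \nabla_\lambda L).$$

The Karush–Kuhn–Tucker conditions read

$$z\ge0,\qquad w(z)\ge0,\qquad z_jw_j(z)=0\quad(j=1,\dots,N). \tag{1.2}$$

We use only that $w$ is $C^1$ and *monotone* on $\mathbb R^N_+$, that is, $\langle w(z)-w(z'),z-z'\rangle\ge0$. For linear and convex quadratic programs $w(z)=Kz+q$ with $K$ positive semidefinite. Throughout, this term means $z^TKz\ge0$ for all $z$, and symmetry is not required.

A. E. Umnov and E. A. Umnov [1, 2] replace (1.2) by the equations $w_j(z)+\tau\Psi(z_j)=0$. Here the *feedback function* $\Psi$ increases from $-\infty$ to $+\infty$ on $(0,\infty)$. The solutions form the *saddle trajectory*, which in [1, §4] is extrapolated linearly towards $\tau=0$. The extrapolated point is off the trajectory, so a new trajectory is passed through it at every step.

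Since $\Psi$ is at our disposal, it is natural to ask: *can it be chosen so that linear extrapolation stays on the trajectory, and how many extrapolations are then needed?*

We round the argument of the function $\frac12(s-1/s)$ used in [1] by means of two random geometric grids. For every monotone $w$ with a solution in the unit cube, the resulting trajectory has on average at most $8N^{3/2}$ breakpoints per halving of $\tau$ (Theorem 3.2). For affine $w$ it is almost surely polygonal and is traced by complementary pivots (Theorem 4.1). This gives a pivoting method whose expected number of pivots is weakly polynomial on every instance, with no assumption of nondegeneracy, uniqueness or strict feasibility (Theorem 4.2).

The closest earlier work is of two kinds.

*Extrapolation without correction.* With $\Psi=-1/s$ and damped steps, the procedure of [1] is the primal–dual affine scaling method of Monteiro, Adler and Resende [3]. Their bound is $O(N\mathcal L^2)$ steps, each solving a new linear system. Our bound is linear in $\mathcal L$, and a step is a single pivot.

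*Polygonal paths.* Dantzig's self-dual parametric method [4] and Lemke's method [5] follow such paths. Katzenelson [6] and Fourer [7] treat piecewise linear data, and the mechanics of our pivots belong to this tradition. Lemke's method can take exponentially many pivots on positive semidefinite problems [8]. Polynomial bounds for parametric methods are known for random or randomly perturbed linear programs [9, 10]. Kelner and Spielman [11] obtained a randomized weakly polynomial simplex algorithm for all linear programs. It follows shadow paths on a sequence of perturbed and rescaled auxiliary polyhedra.

The method below follows one path, never changes $K$, and also covers quadratic programs and monotone linear complementarity problems. We are not aware of an earlier complementary pivoting method with a polynomial expected bound on every instance of these classes.

Our count is of Kac–Rice type [12]. The determinantal weights on bases that appear in it are familiar from weighted least squares [13] and volume sampling [14].

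## 2. Method of staircase feedback functions

A strictly increasing feedback function cannot make all trajectories polygonal. Take $n=1$, $m=0$ and the objectives $F=-x$ and $F=-x-x^2/2$. Their trajectories are $\tau=-1/\Psi(x)$ and $\tau=-(1+x)/\Psi(x)$. If both functions are affine on a common interval, then $\Psi$ is constant there.

We therefore enlarge the class of [1] to nondecreasing functions whose jumps are filled by vertical segments. We also let the function depend on the coordinate. Put

$$\psi(s)=\tfrac12\left(s-\tfrac1s\right).$$

Let $\xi_j,\eta_j$ $(j=1,\dots,N)$ be independent and uniform on $[0,1)$, and let

$$A_j=\{2^{k+\xi_j}:k\in\mathbb Z\},\qquad B_j=\{2^{k+\eta_j}:k\in\mathbb Z\}.$$

We discard the null events $\xi_j=\eta_j$ and $\eta_j=0$. For $\alpha\in A_j$, the interval $(\alpha,2\alpha)$ then contains exactly one $\beta\in B_j$. Define

$$\Psi_j(s)=\psi(\beta)\quad(\alpha<s<2\alpha),\qquad \Psi_j(\alpha)=[\psi(\beta/2),\psi(\beta)].$$

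All values of $\Psi_j$ satisfy

$$\psi(s/2)\le\Psi_j(s)\le\psi(2s). \tag{2.1}$$

Let $Z(\tau)$ be the set of $z>0$ with

$$-w_j(z)\in\tau\Psi_j(z_j)\qquad(j=1,\dots,N). \tag{2.2}$$

The saddle trajectory is $\mathcal T=\{(\tau,z):\tau>0,\ z\in Z(\tau)\}$. If $R_j$ is a primitive of $\Psi_j$, then for problem (1.1) the set $Z(\tau)$ consists of the saddle points of the modified Lagrange function

$$U=L-\tau\sum_{j\le n}R_j(x_j)+\tau\sum_{i\le m}R_{n+i}(\lambda_i).$$

For all $\tau>0$ and $z>0$ we introduce the nonrandom functions

$$y_j=\psi^{-1}\!\left(-w_j(z)/\tau\right),\qquad u_j=\log_2z_j,\qquad v_j=\log_2y_j,\qquad e_j=u_j-v_j .$$

Condition (2.2) says that $(z_j,y_j)$ lies on a staircase with *treads* $[\alpha,2\alpha]\times\{\beta\}$ and *risers* $\{\alpha\}\times[\beta/2,\beta]$. Coordinate $j$ is

1°. on a tread if and only if $v_j\in\eta_j+\mathbb Z$ and no point of $\xi_j+\mathbb Z$ lies strictly between $u_j$ and $v_j$;

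2°. on a riser if and only if $u_j\in\xi_j+\mathbb Z$ and no point of $\eta_j+\mathbb Z$ lies strictly between $u_j$ and $v_j$;

3°. on both, that is, at a *corner*, if and only if $u_j\in\xi_j+\mathbb Z$, $v_j\in\eta_j+\mathbb Z$ and $|e_j|<1$.

For given $u_j,v_j$, the second condition in 1° or 2° has probability $\Lambda(e_j)$, where

$$\Lambda(s)=\max(0,1-|s|).$$

A *breakpoint* is a point of $\mathcal T$ at which some coordinate is at a corner. It has *type* $(i,T)$, where $i\notin T$, if coordinate $i$ is at a corner, the coordinates in $T$ are on treads, and the remaining ones are on risers.

## 3. Properties of staircase feedback functions

We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm.

**Lemma 3.1.** *Let the $\Psi_j$ be any nondecreasing functions, with jumps filled, that satisfy (2.1).*

1) *Every $Z(\tau)$ is nonempty and convex. For $\varepsilon>0$, all $Z(\tau)$ with $\tau\ge\varepsilon$ lie in one compact subset of the open orthant.*

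2) *If (1.2) has a solution $z^*$ and $\nu\ge3N+\|z^*\|^2$, then every point of $\mathcal T$ satisfies*

$$\sum_jz_j|w_j(z)|\le\nu\tau. \tag{3.1}$$

**Proof.** 1) Let $\tau\ge\varepsilon$ and $\rho_j\in\Psi_j(z_j)$, and suppose that $\langle w(z)+\tau\rho,z-\mathbf 1\rangle\le0$. Monotonicity gives

$$\sum_j\rho_j(z_j-1)\le\varepsilon^{-1}\|w(\mathbf 1)\|\,\|z-\mathbf 1\|.$$

By (2.1), each term on the left is bounded below, tends to $+\infty$ as $z_j\to0$, and grows quadratically as $z_j\to\infty$. Hence $z$ lies in a compact subset $\mathcal C$ of the open orthant. In particular $Z(\tau)\subset\mathcal C$.

Choose a compact box $\mathcal B$ in the open orthant whose interior contains $\mathcal C$ and $\mathbf 1$. Put $R(z)=\sum_jR_j(z_j)$. By Brouwer's theorem the map

$$z\mapsto\operatorname*{argmin}_{z'\in\mathcal B}\left\{\tau R(z')+\tfrac12\|z'-z+w(z)\|^2\right\}$$

has a fixed point $z$. For some $\rho\in\partial R(z)$ it satisfies $\langle w(z)+\tau\rho,z-z'\rangle\le0$ for all $z'\in\mathcal B$. Taking $z'=\mathbf 1$ shows that $z$ is interior to $\mathcal B$. So $w(z)+\tau\rho=0$.

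Finally, we use Minty's reformulation: $z\in Z(\tau)$ if and only if

$$\langle w(z'),z'-z\rangle+\tau\big(R(z')-R(z)\big)\ge0\quad\text{for all }z'>0 .$$

Necessity follows from monotonicity. Sufficiency follows by letting $z'\to z$ along rays. Each of these inequalities defines a convex set of points $z$.

2) We have $\langle w(z),z-z^*\rangle\ge\langle w(z^*),z-z^*\rangle\ge0$. With $\rho=-w(z)/\tau$ this gives $\sum_j\rho_j(z_j-z_j^*)\le0$. By (2.1), $-1/z_j\le\rho_j\le z_j$.

If $\rho_j\le0$, then $z_j|\rho_j|\le1$ and $\rho_j(z_j-z_j^*)\ge-1$. If $\rho_j>0$, then $\rho_jz_j^*\le\frac12\rho_jz_j+\frac12(z_j^*)^2$. Therefore

$$\sum_{\rho_j>0}\rho_jz_j\le2N+\|z^*\|^2,$$

and (3.1) follows. ∎

The next inequality bounds a sum over exponentially many bases by one determinant.

**Lemma 3.2.** *Let $M$ be a positive semidefinite $N\times N$ matrix and let $b\in\mathbb R^N$. For $i\notin T$ put*

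$$\mu_{iT}=\det\left[M_{T\cup\{i\},\,T}\ \middle|\ b_{T\cup\{i\}}\right].$$

*Then for each $i$*

$$\sum_{T\not\ni i}|\mu_{iT}|\le\|b\|\det(I+M).$$

**Proof.** 1) By continuity we may assume that $M$ is positive definite. The matrix

$$H=\begin{pmatrix}M&b\\-b^T&0\end{pmatrix}$$

is positive semidefinite. Give its last row and column the index $0$. Write $[S]\ge0$ for its principal minor on $S$, with $[\emptyset]=1$, and denote unions by juxtaposition.

Let $C$ be the Schur complement of $H_{TT}$ in the principal submatrix on $T\cup\{i,0\}$. It is a positive semidefinite $2\times2$ matrix, and

$$C_{ii}=\frac{[Ti]}{[T]},\qquad C_{00}=\frac{[T0]}{[T]},\qquad \det C=\frac{[Ti0]}{[T]},\qquad |C_{i0}|=\frac{|\mu_{iT}|}{[T]}.$$

Write $C_{i0}=s+k$ and $C_{0i}=s-k$. Then $s^2\le C_{ii}C_{00}$, and so $\det C=C_{ii}C_{00}-s^2+k^2\ge k^2$. Thus

$$|\mu_{iT}|\le\sqrt{[Ti]\,[T0]}+\sqrt{[T]\,[Ti0]}.$$

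2) Sum over $T$ and apply the Cauchy–Schwarz inequality. With $S$ running over all subsets of $\{1,\dots,N\}$,

$$\sum_{T\not\ni i}|\mu_{iT}|\le\Big(\sum_S[S]\Big)^{1/2}\Big(\sum_S[S0]\Big)^{1/2}.$$

The first sum is $\det(I+M)$. The second is

$$\det\begin{pmatrix}I+M&b\\-b^T&0\end{pmatrix}=\det(I+M)\;b^T(I+M)^{-1}b .$$

It remains to note that $\|(I+M)^{-1}\|\le1$. ∎

At a point $(\tau,z)$ we shall apply the lemma to

$$M=D^{1/2}KD^{1/2},\qquad b=D^{1/2}w,$$

where

$$K=w'(z),\qquad r_j=\sqrt{w_j^2+\tau^2}=\frac\tau2\Big(y_j+\frac1{y_j}\Big),\qquad D=\operatorname{diag}(z_j/r_j).$$

Put $t=\ln\tau$. Differentiating $\sinh(\ln y_j)=-w_j/\tau$, we obtain

$$du_j=\frac{dz_j}{z_j\ln2},\qquad dv_j=-\frac{(K\,dz)_j-w_j\,dt}{r_j\ln2}. \tag{3.2}$$

**Lemma 3.3.** *For fixed $\tau$, every point of the cube $(-1,1)^N$ is the value of $e$ at exactly one $z>0$. The Jacobian of the map $z\mapsto e$ is*

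$$J=\frac{\det(I+M)}{(\ln2)^N\prod_jz_j}>0.$$

**Proof.** Prescribing $e$ means solving $w_j(z)+\tau\psi(2^{-e_j}z_j)=0$ for all $j$. A solution exists by Lemma 3.1. It is unique because the left side is a strictly monotone map. The formula follows from (3.2) and $\det(I+DK)=\det(I+M)$. ∎

We also need the area formula [15]. For a $C^1$ map $\Phi$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ and a Borel function $g\ge0$, it states that

$$\int g\,|\det\Phi'|=\int_{\mathbb R^d}\sum_{\Phi(p)=a}g(p)\,da.$$

Hence, for $\zeta$ uniform on $[0,1)^d$,

$$\mathbb E\sum_{p:\ \Phi(p)\in\zeta+\mathbb Z^d}g(p)=\int g\,|\det\Phi'|. \tag{3.3}$$

In particular, the set of summation is almost surely countable.

The first theorem identifies the random saddle point. It is distributed as a point on a smooth saddle trajectory whose feedback functions $\psi(2^{-e_j}s)$ are chosen independently.

**Theorem 3.1.** *Fix $\tau>0$. Almost surely $Z(\tau)$ is a single point $z$, and $(\tau,z)$ is not a breakpoint. At this point $e_1,\dots,e_N$ are independent with density $\Lambda$. Given $z$, the set of coordinates on treads equals $S$ with probability $\det M_{SS}/\det(I+M)$.*

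**Proof.** Let $Z_S$ be the set of $z$ whose coordinates in $S$ are on treads and whose other coordinates are on risers. Put

$$\Phi_S=\big((v_j)_{j\in S},\ (u_j)_{j\notin S}\big).$$

By (3.2), its Jacobian in $z$ has absolute value $J\det M_{SS}/\det(I+M)$.

Condition on $\zeta=((\eta_j)_{j\in S},(\xi_j)_{j\notin S})$. The other $N$ shifts are independent of $\zeta$. By 1° and 2°, each of the countably many points with $\Phi_S\in\zeta+\mathbb Z^N$ belongs to $Z_S$ with probability $\prod_j\Lambda(e_j)$. So (3.3) gives

$$\mathbb E\sum_{z\in Z_S}g(z)=\int g\;\frac{\det M_{SS}}{\det(I+M)}\;\prod_j\Lambda(e_j)\;J\,dz .$$

For $g=1$, the sum of these integrals over $S$ equals $1$ by Lemma 3.3. By Lemma 3.1 there is always at least one pair $(S,z)$ with $z\in Z_S$. Hence there is almost surely exactly one, whereas a breakpoint would give two. The displayed formula is therefore the joint law of $(S,z)$. ∎

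**Theorem 3.2.** *Let $w$ be monotone and $C^1$, and let $\nu\ge1$. Consider the breakpoints that satisfy (3.1).*

1) *The expected number of them with $0<\tau_1\le\tau\le\tau_0$ is at most*

$$4N\sqrt\nu\,\log_2(\tau_0/\tau_1).$$

2) *Suppose that $\|w\|_\infty\le G$ on $[0,4\sqrt\nu]^N$ and $0<\varepsilon\le G$. The expected number of them with $\tau\ge\varepsilon$ is at most*

$$4N\sqrt\nu\,\log_2(8G/\varepsilon).$$

*If (1.2) has a solution $z^*$ and $\nu\ge3N+\|z^*\|^2$, these bounds count all breakpoints. For a solution in the unit cube one may take $\nu=4N$.*

**Proof.** 1) Fix a type $(i,T)$ and consider the map of $N+1$ variables

$$\Phi_{iT}(t,z)=\big((v_j)_{j\in T\cup\{i\}},\ (u_j)_{j\notin T}\big).$$

It contains both $u_i$ and $v_i$. By (3.2),

$$|\det\Phi'_{iT}|=\frac{\big|\det[K_{T\cup\{i\},T}\mid w_{T\cup\{i\}}]\big|}{(\ln2)^{N+1}\prod_{j\notin T}z_j\prod_{j\in T\cup\{i\}}r_j}=\frac{|\mu_{iT}|}{(\ln2)^{N+1}\sqrt{z_ir_i}\,\prod_jz_j}.$$

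Condition on $\zeta=((\eta_j)_{j\in T\cup\{i\}},(\xi_j)_{j\notin T})$. Every breakpoint of type $(i,T)$ has $\Phi_{iT}\in\zeta+\mathbb Z^{N+1}$. One shift remains free for each $j\ne i$. By 1°–3°, a point with $\Phi_{iT}\in\zeta+\mathbb Z^{N+1}$ is a breakpoint of this type with probability

$$\chi_i=\mathbb 1_{\{|e_i|<1\}}\prod_{j\ne i}\Lambda(e_j).$$

This probability does not depend on $T$.

For a Borel set $\Omega$, let $\mathcal N(\Omega)$ be the number of breakpoints in $\Omega$, each counted once for each of its types. Applying (3.3) and summing over the types gives

$$\mathbb E\,\mathcal N(\Omega)=\frac1{\ln2}\sum_i\int_\Omega\kappa_i\,\chi_i\,J\,dz\,dt,\qquad \kappa_i=\frac{\sum_{T\not\ni i}|\mu_{iT}|}{\sqrt{z_ir_i}\,\det(I+M)}. \tag{3.4}$$

By Lemma 3.3, for every $t$,

$$\int\chi_i\,J\,dz=2. \tag{3.5}$$

Suppose that $\chi_i>0$ and (3.1) holds. Then

$$z_ir_i\ge\frac{\tau z_i}{2y_i}\ge\frac\tau4,\qquad \|b\|^2=\sum_jz_j|w_j|\,\frac{|w_j|}{r_j}\le\nu\tau .$$

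Lemma 3.2 gives $\kappa_i\le2\sqrt\nu$. Substituting this into (3.4) and using (3.5) proves the first bound.

2) At the same points $y_j>z_j/2$ for all $j$. If $z_j>4$, then $|w_j|/\tau=\psi(y_j)\ge\frac3{16}z_j$. So (3.1) implies $z\in[0,4\sqrt\nu]^N$. Hence $|w_j|/r_j\le\min(1,G/\tau)$, and

$$\kappa_i\le2\sqrt{\nu\min(1,G/\tau)}.$$

The second bound follows from

$$\int_\varepsilon^\infty\sqrt{\min(1,G/\tau)}\,\frac{d\tau}\tau=\ln\frac G\varepsilon+2\le\ln\frac{8G}\varepsilon .$$

The last assertion of the theorem is part 2) of Lemma 3.1. ∎

## 4. Sequential linear extrapolation for staircase feedback functions

In this section $w(z)=Kz+q$ with $K$ positive semidefinite. Choose one tread or riser for each coordinate. The corresponding part of $\mathcal T$, called a *cell*, is given by conditions that are linear in $(\tau,z)$:

$$\begin{aligned}
&w_j+\tau\psi(\beta_j)=0, &&\alpha_j\le z_j\le2\alpha_j &&\text{(tread)},\\
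&z_j=\alpha_j, &&\tau\psi(\beta_j/2)\le-w_j\le\tau\psi(\beta_j) &&\text{(riser)}.
\end{aligned} \tag{4.1}$$

Let $\omega_j$ be the point of $A_j$ in the interval $(2^{\eta_j-1},2^{\eta_j})$. Then $0$ is an interior point of $\Psi_j(\omega_j)$, so $\omega\in Z(\tau)$ for all large $\tau$.

**Theorem 4.1.** *Almost surely the following statements hold.*

1) *The trajectory $\mathcal T$ is a simple polygonal line. Its pieces are the nonempty cells, and its vertices are the breakpoints, each of which has exactly one type.*

2) *It begins with a ray on which $z=\omega$. Along it $\tau$ is nonincreasing and tends to $0$. For each $\varepsilon>0$, finitely many pieces meet $\{\tau\ge\varepsilon\}$.*

3) *Each vertex is obtained from the preceding one, or from the ray, by one ratio test and at most one pivot. This takes $O(N^2)$ arithmetic operations.*

**Proof.** 1) The maps $\Phi_S$ and $\Phi_{iT}$ are now $C^\infty$ in $(t,z)$. By Sard's theorem, the points of the corresponding shifted lattices are almost surely regular values of these maps.

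If two coordinates were at corners simultaneously, a uniformly shifted lattice in $\mathbb R^{N+2}$ would meet the image of a smooth map of $N+1$ variables. This has probability zero. So every breakpoint has exactly one type.

At a point of a cell, the differentials of the $N$ equations (4.1) are nonzero multiples of those of the components of $\Phi_S$. Thus the equations define a line. At a point that is not a breakpoint, all inequalities are strict, and $\mathcal T$ coincides locally with this line.

A breakpoint lies in exactly two cells. In each of them exactly one inequality is tight. Its slack is nonconstant on the line, by the regularity of $\Phi_{iT}$. So the breakpoint is a common endpoint of two nondegenerate pieces.

The cells form a locally finite family. Hence the connected component of $\mathcal T$ that contains the ray $z=\omega$ is a simple polygonal line. We show in the next step that it is all of $\mathcal T$.

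2) The sets $Z(\tau)$ are convex, so the level sets of $\tau$ on this component are connected. A continuous function on an interval with connected level sets is monotone. Thus $\tau$ is nonincreasing as we move away from the infinite end of the ray.

By Lemma 3.1, finitely many cells meet $\{\tau\ge\varepsilon\}$, and $z$ stays there in a compact subset of the open orthant. If the component remained in $\{\tau\ge\varepsilon\}$, its last piece would end at a breakpoint with no continuation, contrary to step 1). So the component meets every level $\tau>0$. Since each $Z(\tau)$ is connected, the component is all of $\mathcal T$.

3) At a breakpoint of type $(i,T)$, write the system in Lemke's form

$$p=Kz+q+\tau d,$$

where $d_j=\psi(y_j)$ for $j\in T\cup\{i\}$ and the other $d_j$ are arbitrary. Declare nonbasic the $N+1$ variables

$$p_j\quad(j\in T\cup\{i\}),\qquad z_j\quad(j\notin T).$$

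The former are zero and the latter are at grid values. By the regularity of $\Phi_{iT}$, they determine the other $N$ variables. We store this dependence as a tableau.

If coordinate $i$ arrived along a riser, release $z_i$. If it arrived along a tread, release $p_i$. Move the released variable in the direction of the new tread or riser. A ratio test on the $2N$ inequalities (4.1) finds the next coordinate $k$ to reach a corner.

If $k$ arrives along a tread, $z_k$ becomes nonbasic in place of the released variable. If it arrives along a riser, reset $d_k$ to the level $\psi(y_k)$ reached, which adds a multiple of $\tau$ to $p_k$. The new $p_k$ then becomes nonbasic in place of the released variable. Each case requires at most one pivot.

The first step is the same, with $d=0$, with $z$ and $\tau$ nonbasic, and with $\tau$ released from $+\infty$. ∎

On a piece where $\tau$ varies, the linear extrapolation

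$$z(\tau')=z(\tau)+(\tau'-\tau)\,\frac{dz}{d\tau}$$

is exact. On a piece where $\tau$ is constant, the procedure crosses the segment $Z(\tau)$. No correction and no change of trajectory is needed.

**Theorem 4.2.** *Let $w(z)=Kz+q$ with $K$ positive semidefinite.*

1) *Suppose that (1.2) has a solution with $\|z^*\|^2\le N$. Put $G=\|q\|_\infty+8\sqrt N\,\|K\|_\infty$, where $\|K\|_\infty$ is the largest absolute row sum, and let $0<\varepsilon\le G$. The expected number of pivots needed to reach $\tau=\varepsilon$ is at most*

$$8N^{3/2}\log_2(8G/\varepsilon).$$

*The point reached satisfies*

$$z>0,\qquad w(z)\ge-8N\varepsilon\,\mathbf 1,\qquad \sum_jz_j|w_j(z)|\le4N\varepsilon. \tag{4.2}$$

2) *Let $K$ and $q$ be integral, and let $\Delta\ge1$ be a given bound on the absolute values of all minors of $[K\mid q\mid\mathbf 1]$. Then an expected $O(N^{3/2}\log(2N\Delta))$ pivots suffice to find an exact solution of (1.2) or to establish that none exists.*

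By Hadamard's inequality, one can take $\log(2N\Delta)=O(\mathcal L)$.

**Proof.** 1) Apply Theorems 3.2 and 4.1 with $\nu=4N$. The last inequality in (4.2) is (3.1). If $w_j<0$, then $y_j>1$ and $z_j>\frac12$, which gives the middle inequality.

2) If a solution exists, it lies in a face of $\{z\ge0,\ w(z)\ge0\}$ that consists of solutions. By Cramer's rule, a vertex of this face has coordinates at most $\Delta$. So the problem with $q$ replaced by $q/\Delta$ has a solution in the unit cube.

Run the procedure on this scaled problem with $\nu=4N$ and $\varepsilon=(101N^3\Delta^4)^{-1}$. Stop if (3.1) fails at a breakpoint or at the final point. By Lemma 3.1 there is then no solution. Theorem 3.2 does not assume solvability, and we may take $G=9N^{3/2}\Delta$. So in either case the expected number of pivots is $O(N^{3/2}\log(2N\Delta))$.

If the test never fails, (4.2) holds for the scaled problem. Multiply the final point by $\Delta$, and put $\theta=8N\varepsilon\Delta$. Then $(z,\theta)$ belongs to

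$$\mathcal P=\{(z,\theta)\ge0:\ Kz+q+\theta\mathbf 1\ge0\},$$

and $z_j|w_j|\le4N\varepsilon\Delta^2$ for all $j$.

We finish with the standard rounding argument. For each $j$, select whichever of the affine functions $z_j$ and $w_j+\theta$ is smaller at this point. Let $\varphi$ be $\theta$ plus the sum of the selected functions. It has integer coefficients and is nonnegative on $\mathcal P$. At our point

$$\varphi\le(N+1)\theta+2N\Delta\sqrt{N\varepsilon}\le10N^{3/2}\Delta\sqrt\varepsilon<1/\Delta .$$

The polyhedron $\mathcal P$ contains no line. So at most $N+1$ pivots, each making one more independent constraint tight, lead to a vertex without increasing $\varphi$. The coordinates of a vertex have a common denominator at most $\Delta$. Hence $\varphi=0$ there, and the vertex solves (1.2). ∎

Two examples show that, for monotone affine maps, the exponent $3/2$ is exact and the randomization is necessary. Both use Murty's matrix [8]:

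$$K_{jj}=1,\qquad K_{jk}=2\quad(k<j),\qquad K_{jk}=0\quad(k>j).$$

It is positive semidefinite, since $z^TKz=(\sum_jz_j)^2$. For $w=Kz+q$ put $g_j=w_j-z_j$ and $h_j=w_j+z_j$. Then

$$g_1=q_1,\qquad g_{j+1}=h_j+q_{j+1}-q_j,\qquad h_j^2=g_j^2+4z_jw_j. \tag{4.3}$$

**Theorem 4.3.** *Let $N\ge3$.*

1) *There is a monotone affine $w$, with a solution of (1.2) in the unit cube, for which the expected number of breakpoints with $\frac12\le\tau\le1$ is at least $cN^{3/2}$. Here $c>0$ is an absolute constant.*

2) *For every fixed choice of the staircases, there is a monotone affine $w$ with at least $2^{N-1}$ breakpoints that satisfy $\frac12\le\tau\le2$ and (3.1) with $\nu=8N$.*

**Proof.** 1) Below, $c$ and $C$ denote positive absolute constants. Take $q_j=-\lceil j/2\rceil$. A solution is given by $z_j^*=1$ for $j\equiv1\pmod4$ and $z_j^*=0$ otherwise.

Let $\frac12\le\tau\le1$ and $\|e\|_\infty<1$. Then $z_jw_j\le1$ and $w_j\ge-z_j$, so $0\le h_j\le\sqrt{g_j^2+4}$. By (4.3),

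$$-1\le g_{2k+1}\le\sqrt{g_{2k-1}^2+8}-1 .$$

Induction gives $|g_{2k-1}|\le4$. Therefore all of $|g_j|$, $h_j$, $z_j$ and $|w_j|$ are at most $5$. Also $z_j\ge\frac12\psi^{-1}(-10)$. Thus $z_j$ and $r_j$ lie in $[c,C]$.

All principal minors of $K$ equal $1$, so (3.4) gives

$$\kappa_i=\frac{\mathbb E_T|X|}{z_i+r_i},\qquad X=w_i-K_{iT}K_{TT}^{-1}w_T .$$

Here $T$ contains each $j\ne i$ independently with probability $z_j/(z_j+r_j)\in[c,1-c]$. Let $j_1>j_2>\cdots$ be the elements of $T$ below $i$. Forward substitution yields

$$X=w_i-2w_{j_1}+2w_{j_2}-\cdots .$$

Condition on the number of elements of $T$ in each pair $\{2k-1,2k\}$ with $2k<i$, and on the membership of all other indices. Let $l$ be the number of pairs that contain exactly one element. Then $X$ is a constant plus $l$ independent bounded terms. Each term has variance at least $c$, because

$$w_{2k}-w_{2k-1}=z_{2k-1}+z_{2k}\ge c.$$

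For $l\ge1$, the centred variable $Y=X-\mathbb EX$ has conditional moments $\mathbb EY^2\ge cl$ and $\mathbb EY^4\le Cl^2$. By Hölder's inequality, still conditionally,

$$\mathbb E|X|\ge\tfrac12\mathbb E|Y|\ge\tfrac12(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c\sqrt l .$$

For $i\ge3$ we have $\mathbb E\sqrt l\ge\mathbb E\,l/\sqrt i\ge c\sqrt i$. Hence $\kappa_i\ge c\sqrt i$. Each breakpoint has one type almost surely, so (3.4) and (3.5) prove the claim.

2) For each $j$, take the tread of height $\beta_j\in[2,4)$, with left end $\alpha_j$. Put $d_j=\psi(\beta_j)>0$ and $E=\operatorname{diag}(d_j)$. Near these corners, (2.2) says that $z_j-\alpha_j$ and $w_j+\tau d_j$ are nonnegative and complementary.

For small $\delta>0$ define

$$w(z)=E\big(KE(z-\alpha)+\delta q-\mathbf 1\big),\qquad q_j=2^{1-j}-1 .$$

In the variables $\hat z=E(z-\alpha)/\delta$ and $\theta=(\tau-1)/\delta$, we obtain the complementarity problem for $K\hat z+q+\theta\mathbf 1$. By (4.3), its solution is $\hat z_j=\max(0,-g_j)$, where

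$$g_1=\theta,\qquad g_{j+1}=|g_j|-2^{-j}.$$

The function $g_N$ has $2^{N-1}$ zeros in $|\theta|<1$. For small $\delta$, each of them gives a breakpoint. These breakpoints satisfy (3.1) with $\nu=8N$, since $\alpha_jd_j<4\psi(4)<8$. ∎

## 5. A note on the scope of the results

The procedure is not a pivot rule for the simplex method on the original polyhedron. Its nonbasic variables $z_j$ rest at grid values rather than at zero, and its covering vector $d$ changes one entry at a time. The bounds depend on the accuracy or on the bit size, so they are not strongly polynomial.

We have counted pivots in real arithmetic with $2N$ exact random shifts, and have not analysed finite precision. The total of $O(N^{7/2}\mathcal L)$ expected operations does not improve on interior-point methods. The gain is a polynomial bound for a pure complementary pivoting scheme.

For general convex problems (1.1), Theorems 3.1 and 3.2 apply, but the trajectory between breakpoints need not be straight. The examples of Theorem 4.3 are complementarity problems that do not have the block form arising from (1.1). We do not know whether the exponent $3/2$ is attained on linear programs.
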